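# Composing Efficient Tests that Rival Every Adaptive Subsampling Test Under Target Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Training produces more candidate policies than can be evaluated on every test case. We introduce RESST, a polynomial-time adaptive test that works with any prior over policies that has a posterior sampler. We compare it with *subsampling tests*. Such a test receives a list of cases drawn from the target distribution, or with probability $\delta$ from an adversarial one. It adaptively runs $m$ of the listed cases and predicts the list's score by any rule.

For any symmetric, Lipschitz, convex loss and a suitable list length, RESST scores the entire pool as accurately as the best subsampling test scores its list, up to a factor $1/(1-\delta)$ in the error and an additive $3\varepsilon$ in the loss. It makes $O(\delta^{-2}(m+\log\frac1\varepsilon)\log\frac1\varepsilon)$ runs, whatever the pool and the prior. With one more logarithmic factor, a single test is within a factor $6$, plus $12\varepsilon N/k$, under every $k$-of-$N$ robustness measure at once. The first logarithmic factor is necessary. Competing with tests that may run unlisted cases is intractable under a standard complexity assumption.

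## 1 Introduction

Reinforcement learning now produces policies that beat expert humans in domains such as simulated racing [Wurman et al., 2022]. A training run yields many such policies, and one must be chosen for deployment. The natural criterion is a weighted average of results over a large pool of test cases, but running the whole pool is usually too expensive.

Morrill et al. [2023] pose this as a problem of robust test construction, with uncertainty about both future policies and the desired weighting of test cases. Their algorithm, RPOSST, searches all $m$-tuples of cases for the best fixed weighted average under a $k$-of-$N$ measure. It takes time exponential in $m$, and it is optimal only among fixed weighted averages. A test that chooses cases in response to earlier results can be exponentially smaller (Theorem 5.2). A practitioner would therefore like to know whether a tractable test can match the best adaptive one.

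We show that it can, when the rival must stay accurate as the target is resampled and drifts, and may run only cases that appear in its target. The algorithm, *residual sampling for small tests* (RESST), runs a random batch of cases and solves a convex program to find a large part of the target that it can already score. It then repeats on the remainder.

Our contributions are the following.

- Given a posterior sampler, RESST matches every such rival up to a factor arbitrarily close to one and a small additive term, with logarithmic overhead in size (Theorem 4.1). The prior, the observation noise and the number of candidates are arbitrary.
- One test achieves a constant factor for all $k$ and $N$ together (Theorem 4.3).
- For noiseless mixtures of tuning policies, a variant needs no prior and competes with deterministic rivals in the worst case (Theorem 4.4).
- The logarithmic overhead, the use of adaptivity and the restriction on the rival are each necessary, the last under a complexity assumption (Section 5).

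## 2 Problem Definition

There is a pool of $n$ test cases. The object under test, $\pi$, is a *slate* of $K\ge1$ candidate policies with expected results $A_\pi\in[0,1]^{n\times K}$. Given a *target distribution* $\sigma\in\triangle^n$, we want the score vector $A_\pi^\top\sigma$.

A *run* of case $c$ puts the whole slate through $c$, so the candidates face the same cases. It returns an observation from a finitely supported distribution $Q(\cdot\mid\pi,c)$, independently across runs. Runs are *noiseless* if the observation is row $c$ of $A_\pi$. A *test* chooses runs adaptively and outputs an estimate $\hat s\in\mathbb R^K$. Its *size* is its maximum number of runs.

The slate is drawn from a prior $P$. We take $P$ to have finite support, but no bound depends on the size of that support. A *posterior sampler* takes a sequence of runs and observations and returns $A_{\pi'}$ for a draw $\pi'$ from the posterior. Running time counts arithmetic operations, sampler calls and subgradient evaluations.

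A *loss* is a convex, even function $\Phi:\mathbb R^K\to\mathbb R$ with $\Phi(0)=0$ that is 1-Lipschitz in $\|\cdot\|_\infty$. Every seminorm $\|\cdot\|\le\|\cdot\|_\infty$ is a loss, and $\|\cdot\|$ always denotes such a seminorm. For selection, take $\|z\|=\frac12(\max_i z_i-\min_i z_i)$. Deploying the candidate with the highest estimate then forfeits at most $2\|\hat s-A_\pi^\top\sigma\|$ in true score.

**Definition 2.1.** A *subsampling test* $M$ of size $m$ receives a list $x=(x_1,\dots,x_b)$ of cases, with repetitions allowed. It adaptively runs at most $m$ of the $b$ slots, each at most once. It then outputs an estimate in $[0,1]^K$ of $A_\pi^\top\nu_x$, where $\nu_x$ is the empirical distribution of the list.

The test $M$ may be randomized, computationally unbounded and tailored to $P$, $Q$ and $\sigma$. Examples are RPOSST applied to the list, an adaptive test based on item response theory, and an optimal decision tree over the slots. When the list is drawn i.i.d. from $q\in\triangle^n$, write
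$$\ell_M(\pi,q)=\mathbb E\big[\Phi(M-A_\pi^\top\nu_x)\mid\pi\big].$$

**Definition 2.2.** A *$\delta$-drift* is a joint distribution $\Psi$ of $(\pi,q)$ in which $\pi\sim P$ and, given $\pi$, we have $q=\sigma$ with probability at least $1-\delta$. The *robust loss* of $M$ is
$$L_\Phi(M)=\sup_\Psi\mathbb E_\Psi\,\ell_M(\pi,q)=(1-\delta)\,\mathbb E\,\ell_M(\pi,\sigma)+\delta\,\mathbb E\sup_q\ell_M(\pi,q).\tag{1}$$

Throughout, $0<\varepsilon\le\delta\le\frac12$, and the list length $b\ge m$ satisfies
$$\frac{2m}{b}+\sqrt{\frac2b\Big(m\ln\frac{eb}{m}+\ln\frac1\varepsilon\Big)}\le\delta.\tag{2}$$
The smallest such $b$ is $O(\delta^{-2}(m\log\frac1\delta+\log\frac1\varepsilon))$.

For example, suppose that a racing game has a million opponents. An expert, shown a field of $b$ of them, can predict an agent's win rate against that field from $m$ well-chosen races. The field is usually representative, but it is occasionally picked to make prediction hard. We want the expert's accuracy against the full million, without knowing the expert's method.

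## 3 Background

### 3.1 Robustness

For a random error $Z\ge0$, the *$k$-of-$N$ loss* $\rho_{k,N}(Z)$ is the expected average of the $k$ largest among $N$ independent copies of $Z$ [Chen and Bowling, 2012]. The *conditional value at risk* at level $\eta\in(0,1]$ is the mean of the worst $\eta$ fraction of outcomes. It satisfies [Rockafellar and Uryasev, 2002]
$$\mathrm{CVaR}_\eta(Z)=\min_{t\ge0}\ \big\{t+\mathbb E(Z-t)_+/\eta\big\}.\tag{3}$$
It bounds the mean error under every shift that raises probabilities by a factor of at most $1/\eta$.

We apply both measures to realized errors, including any randomness in the test. For a subsampling test, let $V_{k,N}(M)$ and $V_\eta(M)$ be the suprema over $\delta$-drifts of $\rho_{k,N}$ and $\mathrm{CVaR}_\eta$ of $\|M-A_\pi^\top\nu_x\|$.

### 3.2 Regret

A no-regret algorithm can minimize an expected convex loss from samples alone. We use projected stochastic gradient descent, whose average iterate after $T$ rounds is $O(1/\sqrt T)$-optimal in expectation (Proposition B.1). Each round consumes one posterior draw, which serves as a simulated tuning policy.

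## 4 RESST

RESST maintains a signed *residual* $r_j\in\mathbb R^n$ with $\|r_j\|_1\le1$. At stage $j$, the part of the target that remains to be scored is $\delta^jr_j$.

**Algorithm 1 (RESST).** Set $r_0=\sigma$ and $J=\lceil\ln(1/\varepsilon)/\ln(1/\delta)\rceil$. For $j=0,\dots,J-1$:

1. Split $r_j=w^+q^+-w^-q^-$ into positive and negative parts, with $q^\pm\in\triangle^n$ and $w^++w^-\le1$.
2. For each part of nonzero mass, draw $b$ cases i.i.d. from $q^\pm$ and run them all.
3. Over $\|r\|_1\le1$ and $\|a\|_\infty\le1$, minimize
$$G_j(r,a)=\mathbb E\big[\Phi\big(a-A_\pi^\top(r_j-\delta r)\big)\,\big|\,\text{observations so far}\big]$$
by $\lceil(n+1)(K+1)/\varepsilon^2\rceil$ rounds of stochastic gradient descent. Call the result $(r_{j+1},a_j)$.

Return $\hat s=\sum_{j<J}\delta^ja_j$.

Step 3 may postpone weight $\delta$ of the residual and must predict the rest. To see why a good solution exists, imagine a rival $M$ working on the batch just run. It inspects only $m$ slots, so it would have made the same observations on many other lists. Those observations predict the scores of all these lists, and by convexity they predict the score of their average. Since $m$ is small compared with $b$, that average is close in $\ell_1$ to the distribution from which the batch was drawn. The convex program does at least as well without knowing $M$.

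**Theorem 4.1.** *For every prior, observation model, target and loss, and every $b$ satisfying (2), Algorithm 1 makes at most $2bJ$ runs in $J$ batches. Given a posterior sampler, it takes time polynomial in $n,K,b$ and $1/\varepsilon$. For every subsampling test $M$ of size $m$,*
$$\mathbb E\,\Phi\big((1-\delta)(\hat s-A_\pi^\top\sigma)\big)\le L_\Phi(M)+3\varepsilon .$$
*With the smallest $b$, its size is $O(\delta^{-2}(m+\log\frac1\varepsilon)\log\frac1\varepsilon)$.*

The Appendix contains the proofs of all numbered results. RESST is judged on the true target, while $M$ is judged only on a short list. Running a whole list and averaging would leave a sampling error of order $b^{-1/2}$, which can be far larger than $L_\Phi(M)$.

When the attainable error decays polynomially, later batches can be smaller and the logarithmic factor disappears.

**Corollary 4.2.** *Let $\Phi=\|\cdot\|$ and $\alpha>0$. Suppose that for every $m'$ and every list length, some subsampling test of size $m'$ has $\ell_M(\pi,q)\le C(m')^{-\alpha}$ for all $\pi$ and $q$. Run RESST with $\delta=2^{-\alpha-1}$, using at stage $j$ the smallest $b$ that satisfies (2) for size $\lceil m2^{-j}\rceil$. Then it makes $O_\alpha(m+\log^2\frac1\varepsilon)$ runs, and*
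$$\mathbb E\|\hat s-A_\pi^\top\sigma\|\le2Cm^{-\alpha}+5\varepsilon .$$

### 4.1 One Test for All Robustness Measures

Choosing $k$ and $N$ amounts to guessing how unusual future policies will be. RESST can avoid this choice.

Fix $\delta=\frac16$. Consider the thresholds $t=\varepsilon(5/4)^i$ for $i=0,1,\dots$, up to the first that is at least one. *Universal RESST* runs a separate copy of Algorithm 1 for each threshold, in parallel, with loss $\Phi_t(z)=(\|z\|-t)_+$. It then conditions on all the observations and returns the average score vector $\hat s$ of $\lceil K/\varepsilon^2\rceil$ posterior draws.

**Theorem 4.3.** *With the smallest $b$ satisfying (2) and a posterior sampler, universal RESST takes polynomial time and makes $O((m+\log\frac1\varepsilon)\log^2\frac1\varepsilon)$ runs in $O(\log\frac1\varepsilon)$ batches. Let $Z=\|\hat s-A_\pi^\top\sigma\|$. For every subsampling test $M$ of size $m$, every $\eta\in(0,1]$ and all $1\le k\le N$,*
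$$\mathrm{CVaR}_\eta(Z)\le3V_\eta(M)+\frac{12\varepsilon}{\eta},\qquad \rho_{k,N}(Z)\le6V_{k,N}(M)+\frac{12\varepsilon N}{k}.$$
*There also exists a deterministic test with the same size and error bounds.*

A different rival may be used for each measure. The deterministic version keeps no random choices secret, as in the sequential move model of Morrill et al. [2023].

### 4.2 Prior-Free RESST

Morrill et al. [2023] extend their guarantee to candidates that are convex mixtures of the tuning policies. Under that assumption, RESST needs only the tuning result matrix $B\in[0,1]^{n\times d}$.

Let $K=1$, let runs be noiseless, and let $A_\pi=Bu$ for an unknown $u\in\triangle^d$. Let $U$ be the polytope of mixtures consistent with the observations so far. In step 3, minimize
$$\max_{u\in U}\big|a-(r_j-\delta r)^\top Bu\big|$$
exactly. By duality, this is a linear program. At the end, report the interval $\{\sigma^\top Bu:u\in U\}$.

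**Theorem 4.4.** *In this setting, prior-free RESST makes at most $2bJ$ runs and solves $J+2$ linear programs with polynomially many variables and constraints. Its interval always contains the true score. Suppose that some deterministic subsampling test of size $m$ has absolute error at most $\beta$ on every list and every mixture. Then, for every mixture, the interval has half-length at most $\beta/(1-\delta)+\varepsilon$ with probability at least $1-2J\varepsilon$.*

## 5 Examples and Limits

In this section $K=1$ and $\Phi$ is the absolute value.

### 5.1 Mixtures of Tuning Policies

Even under the mixture assumption, weighted averages can be quadratically worse than other subsampling tests.

**Proposition 5.1.** *For noiseless mixtures of $d$ tuning policies, some subsampling test of size $m$ has root mean squared error at most $\sqrt{(\ln d)/2}\,/m$ on every list and mixture. When $m$ is a power of two, there is an instance with $n=2m$ and $d=4m$ on which every weighted sum of $m$ results has root mean squared error at least $1/(4\sqrt m)$ over the tuning policies.*

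By Corollary 4.2, RESST therefore attains expected error $O(\sqrt{\log d}/m)$ with $O(m)$ runs, for every prior on mixtures of $d\ge2$ policies.

### 5.2 Size and Adaptivity

**Theorem 5.2.** *For every $C\ge1$ there is $c>0$ with the following property. Let $m\ge1/c$, $m\le b\le Cm$ and $\varepsilon\in(0,1)$. There is a noiseless win/loss instance on which a subsampling test of size $m$ is exact for every list of length $b$ and every policy. On that instance, any test with $S$ runs in $R$ batches and expected error at most $\varepsilon$ has*
$$S\ge c\,m\log_2\frac1{5m\varepsilon}\qquad\text{and}\qquad(S+1)^R\ge\frac1{5m\varepsilon}.$$

For fixed $\delta$, small $\varepsilon$ and $\log\frac1\varepsilon\le m\le\varepsilon^{-1/2}$, the size in Theorem 4.1 is thus optimal up to a constant. Taking $R=1$ shows that nonadaptive tests, including both versions of RPOSST, can need $\Omega(1/(m\varepsilon))$ runs where RESST needs $O(m\log\frac1\varepsilon)$.

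The adversarial term in (1) is also needed. Give $S+1$ cases independent fair binary results, and split target mass $b^{-2}$ equally among them. Put the remaining mass on a case whose result is always zero. A subsampling test that runs the uncertain slots errs only if there are more than $m$ of them, so $\ell_M(\pi,\sigma)\le b^{-(m+1)}$. Yet every test of size $S$ misses a bit and has expected error at least $1/(2b^2(S+1))$.

### 5.3 Rivals that Run Unlisted Cases

**Theorem 5.3.** *Unless all of NP has randomized quasi-polynomial-time algorithms, no polynomial-time test with a posterior sampler has the following guarantee. Given $\sigma$, $m$ and $\varepsilon$, it makes at most $m\cdot\mathrm{polylog}(n/\varepsilon)$ runs. It has expected error at most $\varepsilon$ whenever the observations from some fixed set of $m$ cases determine $A_\pi$.*

The hard instances have noisy observations and a target of full support. In the generality of Theorem 4.1, one therefore cannot compete efficiently with the best test for a single fixed target, or with rivals that run unlisted cases.

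## 6 Related Work

Fixed weighted tests are sparse convex combinations, whose worst-case error is governed by approximate Carathéodory bounds [Reis and Rothvoss, 2022]. RPOSST [Morrill et al., 2023] optimizes such a combination for a given instance. We take the problem, its two sources of uncertainty and the use of $k$-of-$N$ measures from that work. RPOSST chooses its weights before the target is revealed, while all tests here are told their target.

Educational testing [van der Linden, 2005] and benchmark compression [Maia Polo et al., 2024; Smola, 2026] select items through a parametric model or a surrogate objective. Active inference [Zrnic and Candès, 2024; Wu et al., 2026] samples adaptively and corrects for bias. Wu et al. derive the variance-optimal sampling rule within their family of estimators, for independent results with known probabilities. Their estimates remain unbiased when the model is wrong, which RESST does not guarantee. Sharp integration guarantees are also known for particular function classes, such as kernel and Sobolev spaces [Epperly and Moreno, 2023; Blanchet et al., 2023].

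For arbitrary priors, greedy experimental design [Golovin et al., 2010] competes with the optimal decision tree for a fixed identification task. Its overhead grows with $\log(1/p_{\min})$, where $p_{\min}$ is the smallest probability of a complete outcome. This is at least of order $n$ when cases have independent noise. Our comparison class is more restricted, but the overhead is independent of the prior and the pool. We know of no earlier guarantee of that kind for general convex losses.

The closest argument is the inference dimension method of Kane et al. [2017], which is related to the sampling algorithms of Clarkson [1995]. There, a small random sample lets one infer the exact labels of a constant fraction of the points, and one recurses on the rest. RESST instead removes a weighting whose aggregate score is approximately predictable, and the remainder is a signed vector. Lemma C.1 combines the counting argument of sample compression [Littlestone and Warmuth, 1986] with the conditioning lemma from parallel repetition [Raz, 1998].

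## 7 Conclusion and Future Work

Logarithmically many rounds of random sampling and convex optimization suffice to match any adaptive subsampling test under target drift, given a posterior sampler. Two questions remain open. The first is which priors can be learned well enough for RESST from a small set of tuning policies. The second concerns selection. Our results bound selection regret through score error, and do not compare RESST with procedures that only name a winner.

## References

- S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- J. Blanchet, H. Chen, Y. Lu, and L. Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527, 2023.
- K. Chen and M. Bowling. Tractable objectives for robust policy optimization. *NeurIPS*, 2012.
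- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- E. Epperly and E. Moreno. Kernel quadrature with randomly pivoted Cholesky. *NeurIPS*, 2023.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.
- D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- F. Maia Polo et al. tinyBenchmarks: evaluating LLMs with fewer examples. *ICML*, 2024.
- D. Morrill, T. Walsh, D. Hernandez, P. Wurman, and P. Stone. Composing efficient, robust tests for policy selection. *UAI*, 2023.
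- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
- V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.
- R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 2002.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- A. Smola. Submodular benchmark selection. arXiv:2605.02209, 2026.
- W. van der Linden. *Linear Models for Optimal Test Design*. Springer, 2005.
- S. Wu, Y. Nair, and E. Candès. Efficient evaluation of LLM performance with statistical guarantees. arXiv:2601.20251, 2026.
- P. Wurman et al. Outracing champion Gran Turismo drivers with deep reinforcement learning. *Nature*, 2022.
- T. Zrnic and E. Candès. Active statistical inference. *ICML*, 2024.

# Appendix

## A Glossary

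- **Slate.** The candidates that are tested together.
- **List.** A sequence of $b$ cases, whose positions are called *slots*.
- **Batch.** A set of runs that are all chosen before any of their observations is seen.
- **Residual.** The rescaled, signed part of the target that is still unscored.
- **Record.** The slots that a subsampling test ran, with their cases and observations.

## B Theory Background

We use five basic facts.

**Proposition B.1** (Stochastic gradient descent; Shalev-Shwartz and Ben-David, 2014, Chapter 14). *Let $D$ be a closed convex set that contains $0$ and lies within Euclidean distance $R$ of it. Let $G$ be the expectation of random convex functions with subgradients of Euclidean norm at most $\Gamma$. Run $T$ projected stochastic gradient steps from $0$ with step size $R/(\Gamma\sqrt T)$. The average iterate $\bar z$ satisfies $\mathbb E\,G(\bar z)\le\min_DG+R\Gamma/\sqrt T$.*

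**Proposition B.2** (Fan, 1953). *If $h(t,\Psi)$ is convex and continuous in $t\in[0,1]$, and affine in $\Psi$ on a convex set, then $\min_t\sup_\Psi h=\sup_\Psi\min_th$.*

**Proposition B.3** (Conditioning a product distribution; cf. Raz, 1998). *Condition $s$ i.i.d. draws from $q$ on an event of probability $p$. The resulting marginals $q_1,\dots,q_s$ satisfy $\sum_i\|q_i-q\|_1\le\sqrt{2s\ln(1/p)}$.*

*Proof.* The conditioned law has relative entropy $\ln(1/p)$ with respect to the product law. This is at least $\sum_i\mathrm{KL}(q_i\|q)$, because entropy is subadditive. Apply Pinsker's inequality to each term and then Cauchy–Schwarz. ∎

**Proposition B.4.** *For bounded $Z\ge0$, we have $\rho_{k,N}(Z)\le\mathrm{CVaR}_{k/N}(Z)\le2\rho_{k,N}(Z)$.*

*Proof.* For any $t$, the average of the $k$ largest copies is at most $t+\frac1k\sum_{i\le N}(Z_i-t)_+$. Taking expectations and using (3) gives the first inequality.

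For the second, generate each copy by applying the quantile function to a uniform variable. Mark the copy if that variable exceeds $1-k/N$. Given the marks, each marked copy has mean $\mathrm{CVaR}_{k/N}(Z)$. The number $X$ of marks has mean $k$ and variance at most $k$. The sum of the $k$ largest copies is at least the sum of the first $\min(X,k)$ marked copies, and
$$\mathbb E\min(X,k)=k-\tfrac12\mathbb E|X-k|\ge k-\tfrac12\sqrt k\ge k/2.\qquad∎$$

**Proposition B.5** (Nearest codeword, in syndrome form; Arora et al., 1997). *Given $h_1,\dots,h_n,v\in\mathbb F_2^d$, consider the smallest number of the $h_i$ that sum to $v$. Approximating it within a factor $2^{(\log n)^{1/4}}$ is NP-hard under quasi-polynomial-time reductions.*

## C RESST Theory

The first lemma turns a prediction for a random list into a prediction for a distribution close to the list's source.

**Lemma C.1.** *Assume (2). Fix $q\in\triangle^n$ and a deterministic subsampling test $M$ of size $m$. Draw a list $x$ i.i.d. from $q$ and run every slot, obtaining observations $y$. There are functions $\bar\nu(x,y)\in\triangle^n$ and $\bar a(x,y)\in[0,1]^K$, and a set of "typical" outcomes $(x,y)$, none depending on $\pi$, with the following properties.*

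*(a) We always have $\|\bar\nu-q\|_1\le\delta$. For every $\pi$, the outcome is typical with probability at least $1-\varepsilon$.*

*(b) For every $\pi$ and every loss, $\mathbb E[\Phi(\bar a-A_\pi^\top\bar\nu)\mid\pi]\le\ell_M(\pi,q)+\varepsilon$.*

*(c) Suppose that runs are noiseless and the outcome is typical. If $\pi'$ agrees with the observations, and $M$ has error at most $\beta$ for $\pi'$ on every list, then $\|\bar a-A_{\pi'}^\top\bar\nu\|\le\beta$.*

*Proof.* By adding ignored runs, assume that $M$ runs exactly $m$ slots. Simulate $M$ on $x$, answering a request for slot $i$ with $y_i$. No slot is requested twice, so this has the law of a real execution. Its *record* is $\tau=(I,(c_i,y_i)_{i\in I})$, where $I$ is the set of requested slots and $c_i=x_i$.

*The list given the record.* For a record $\tau$, let $E_\tau$ be the set of lists $x'$ such that

- $x'_i=c_i$ for all $i\in I$, and
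- on $x'$, when slot $i$ is answered with $y_i$, the test $M$ requests exactly the slots in $I$.

Write $M(x',\tau)$ for its output in that execution. Neither $E_\tau$ nor this output depends on $\pi$. The list is $x'$ and the record is $\tau$ exactly when $x=x'\in E_\tau$ and the slots in $I$ return the recorded observations. Therefore
$$\Pr(x=x',\ \text{record}=\tau\mid\pi)=q^{\otimes b}(x')\,\mathbf 1[x'\in E_\tau]\prod_{i\in I}Q(y_i\mid\pi,c_i).\tag{4}$$
The last product does not depend on $x'$. So, given $\pi$ and $\tau$, the list has law $q^{\otimes b}(\cdot\mid E_\tau)$, whatever $\pi$ is.

*Most records are typical.* Let $p(\tau)=q^{\otimes b}(E_\tau)/\prod_{i\in I}q(c_i)$. This is the probability that filling the slots outside $I$ i.i.d. from $q$ gives a list in $E_\tau$. Call an outcome typical if its record has $p(\tau)\ge\varepsilon/\binom bm$. Summing (4) over $x'$ gives
$$\Pr(\text{record}=\tau\mid\pi)=p(\tau)\prod_{i\in I}q(c_i)\,Q(y_i\mid\pi,c_i).$$
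For each fixed $I$, the products on the right sum to one over all $(c_i,y_i)_{i\in I}$. There are $\binom bm$ sets $I$, so atypical records have total probability at most $\varepsilon$.

*The prediction.* For a typical record, draw $x'\sim q^{\otimes b}(\cdot\mid E_\tau)$ and set
$$\bar\nu=\mathbb E\,\nu_{x'},\qquad\bar a=\mathbb E\,M(x',\tau).$$
For an atypical record, set $\bar\nu=q$ and $\bar a=0$.

In the typical case, $\bar\nu$ is the average of the $b$ marginals of $x'$. Each of the $m$ marginals in $I$ is within distance $2$ of $q$. Proposition B.3 applies to the others, giving
$$\|\bar\nu-q\|_1\le\frac{2m}b+\sqrt{\frac{2\ln(1/p(\tau))}{b}}\le\delta .$$
The last step uses $\binom bm\le(eb/m)^m$ and (2). This proves (a).

For a typical record, Jensen's inequality and the conditional law from (4) give
$$\Phi(\bar a-A_\pi^\top\bar\nu)\le\mathbb E\big[\Phi(M-A_\pi^\top\nu_x)\mid\pi,\tau\big].$$
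For an atypical record, the left side is at most $\|A_\pi^\top q\|_\infty\le1$. Since $\Phi\ge0$, averaging over records proves (b).

In the setting of (c), the execution of $M$ against $\pi'$ on any $x'\in E_\tau$ outputs $M(x',\tau)$. So $\|M(x',\tau)-A_{\pi'}^\top\nu_{x'}\|\le\beta$ for all such $x'$, and averaging proves (c). ∎

Define the error of stage $j$ as $e_j=a_j-A_\pi^\top(r_j-\delta r_{j+1})$. Since $r_0=\sigma$, the sum telescopes:
$$\hat s-A_\pi^\top\sigma=\sum_{j<J}\delta^je_j-\delta^JA_\pi^\top r_J,\qquad\|A_\pi^\top r_J\|_\infty\le1.\tag{5}$$

**Lemma C.2.** *Assume (2). For every subsampling test $M$ of size $m$,*
$$\mathbb E\,\Phi(e_0)\le\mathbb E\,\ell_M(\pi,\sigma)+2\varepsilon,\qquad\mathbb E\,\Phi(e_j)\le\mathbb E\sup_q\ell_M(\pi,q)+2\varepsilon\quad\text{for all }j.$$

*Proof.* Let $\mathcal H$ be everything that RESST has drawn or observed up to the end of step 2 of stage $j$. Its choices depend on $\pi$ only through earlier observations. Hence the sampler draws from the conditional law of $\pi$ given $\mathcal H$.

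A subgradient $\zeta$ of $\Phi$ has $\|\zeta\|_1\le1$. The corresponding subgradient in $(r,a)$ is $(\delta A_\pi\zeta,\zeta)$, whose Euclidean norm is at most $\sqrt{n+1}$. The feasible set lies within distance $\sqrt{K+1}$ of zero. The sampler's draws are independent of $\pi$ given $\mathcal H$, so Proposition B.1 yields
$$\mathbb E\,\Phi(e_j)=\mathbb E\,G_j(r_{j+1},a_j)\le\mathbb E\min G_j+\varepsilon.\tag{6}$$

We bound the minimum by exhibiting a feasible point. For the analysis only, draw an independent random seed for $M$ for each of the stage's lists. With these seeds fixed, apply Lemma C.1 to the lists to obtain $(\bar\nu^\pm,\bar a^\pm)$. Omitting any part of mass zero, put
$$\tilde r=\frac{w^+(q^+-\bar\nu^+)-w^-(q^--\bar\nu^-)}{\delta},\qquad\tilde a=w^+\bar a^+-w^-\bar a^-.$$
This point is feasible by Lemma C.1(a), and
$$\tilde a-A_\pi^\top(r_j-\delta\tilde r)=w^+(\bar a^+-A_\pi^\top\bar\nu^+)-w^-(\bar a^--A_\pi^\top\bar\nu^-).\tag{7}$$
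The point depends only on $\mathcal H$ and the seeds, so $\mathbb E\,G_j(\tilde r,\tilde a)$ is the expected loss of (7). Since $\Phi$ is convex and even, with $\Phi(0)=0$ and $w^++w^-\le1$, that loss is at most $\sum_\pm w^\pm\Phi(\bar a^\pm-A_\pi^\top\bar\nu^\pm)$.

Given $\pi$ and the history before the stage, each list is i.i.d. from $q^\pm$ and its runs are fresh. Lemma C.1(b), averaged over the seeds, therefore gives
$$\mathbb E\min G_j\le\mathbb E\sum_\pm w^\pm\ell_M(\pi,q^\pm)+\varepsilon .$$
Combine this with (6). At stage $0$, we have $w^+=1$ and $q^+=\sigma$. ∎

**Proof of Theorem 4.1.** The bounds on size and time follow from the description of the algorithm. By (5),
$$(1-\delta)(\hat s-A_\pi^\top\sigma)=\sum_{j<J}(1-\delta)\delta^je_j+\delta^J\big(-(1-\delta)A_\pi^\top r_J\big).$$
The weights $(1-\delta)\delta^j$ and $\delta^J$ sum to one, and the last vector has loss at most one. Stage $0$ has weight $1-\delta$, and the later stages have total weight at most $\delta$. Convexity and Lemma C.2 bound the expected loss by
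$$(1-\delta)\,\mathbb E\,\ell_M(\pi,\sigma)+\delta\,\mathbb E\sup_q\ell_M(\pi,q)+2\varepsilon+\delta^J.$$
Since $\delta^J\le\varepsilon$, this is at most $L_\Phi(M)+3\varepsilon$. ∎

**Proof of Corollary 4.2.** Lemma C.2 concerns a single stage, so each stage may use its own rival and list length. Thus $\mathbb E\|e_j\|\le C2^{\alpha j}m^{-\alpha}+2\varepsilon$. By (5), the expected error is at most
$$Cm^{-\alpha}\sum_j2^{-j}+\frac{2\varepsilon}{1-\delta}+\varepsilon\le2Cm^{-\alpha}+5\varepsilon .$$
Stage $j$ makes $O_\alpha(m2^{-j}+\log\frac1\varepsilon)$ runs, and there are $O(\log\frac1\varepsilon)$ stages. ∎

**Proof of Theorem 4.3.** There are $O(\log\frac1\varepsilon)$ thresholds, which gives the size and time bounds.

Let $s=A_\pi^\top\sigma$, let $\mathcal H$ be the combined history of all copies, and let $\bar s=\mathbb E[s\mid\mathcal H]$. Let $z_t=\hat s_t-s$ be the error of the copy with threshold $t$. Its output $\hat s_t$ is determined by $\mathcal H$, so
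$$\bar s-s=z_t-\mathbb E[z_t\mid\mathcal H].$$
Convexity, evenness, Jensen's inequality and Theorem 4.1 give
$$\mathbb E\,\Phi_t\big(\tfrac5{12}(\bar s-s)\big)\le\mathbb E\,\Phi_t\big(\tfrac56z_t\big)\le L_{\Phi_t}(M)+3\varepsilon.\tag{8}$$
The final average satisfies $\mathbb E\|\hat s-\bar s\|_\infty\le\mathbb E\|\hat s-\bar s\|_2\le\varepsilon$. Hence, at every threshold,
$$\mathbb E\big(\tfrac5{12}Z-t\big)_+\le L_{\Phi_t}(M)+4\varepsilon.$$

The error of $M$ lies in $[0,1]$, and the $\delta$-drifts form a convex set. By (3) and Proposition B.2, some $t^*\in[0,1]$ satisfies
$$V_\eta(M)=t^*+L_{\Phi_{t^*}}(M)/\eta .$$
Let $t$ be the smallest threshold with $t\ge t^*$. Then $t\le\frac54t^*+\varepsilon$ and $L_{\Phi_t}(M)\le L_{\Phi_{t^*}}(M)$. Applying (3) again,
$$\tfrac5{12}\mathrm{CVaR}_\eta(Z)\le t+\frac{L_{\Phi_t}(M)+4\varepsilon}\eta\le\tfrac54V_\eta(M)+\frac{5\varepsilon}\eta .$$
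This is the first claimed inequality. The second follows from Proposition B.4.

For the deterministic test, fix the random seed of each copy, including the sampler's randomness, at a value for which $\mathbb E\,\Phi_t(\frac56z_t)$ is at most its average over seeds. Output the exact posterior mean. The chosen seeds do not depend on $M$ or $\eta$. Inequality (8) still holds, and the rest of the argument is unchanged. ∎

**Proof of Theorem 4.4.** The true mixture always lies in $U$, so the interval is valid. Each stage solves one linear program, and the interval's endpoints need two more.

Lemma C.1 makes no use of a prior. By part (a), all of the at most $2J$ lists are typical with probability at least $1-2J\varepsilon$. On that event, part (c) and (7) show that each stage's program has value at most $\beta$. Thus $|e_j|\le\beta$ for every $j$ and every mixture in the final polytope. By (5), all these mixtures have scores within $\beta/(1-\delta)+\varepsilon$ of $\sum_j\delta^ja_j$. ∎

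## D Proofs for Section 5

**Proof of Proposition 5.1.** We use exponentiated gradient [Kivinen and Warmuth, 1997] as a control variate. Let $u$ be the true mixture and let $u_1$ be uniform. At step $t\le m$, pick a uniformly random slot of the list, with case $c_t$, and run it unless its result is already known. Set
$$g_t=(Bu-Bu_t)(c_t),\qquad u_{t+1}(i)\propto u_t(i)\exp(4g_tB_{c_t,i}).$$
Output $\frac1m\sum_t(\nu_x^\top Bu_t+g_t)$, clipped to $[0,1]$.

Given the past, each summand has mean $\nu_x^\top Bu$ and variance at most the conditional mean of $g_t^2$. So the mean squared error is at most $m^{-2}\,\mathbb E\sum_tg_t^2$. Hoeffding's lemma gives
$$\mathrm{KL}(u\|u_t)-\mathrm{KL}(u\|u_{t+1})=4g_t(Bu)(c_t)-\ln\sum_iu_t(i)e^{4g_tB_{c_t,i}}\ge4g_t^2-2g_t^2 .$$
Summing over $t$ yields $\sum_tg_t^2\le\frac12\ln d$, which proves the first claim.

For the second, let $\sigma$ be uniform. Take the tuning policies $\frac12(\mathbf 1\pm h)$, where $h$ ranges over the rows of a Hadamard matrix of order $n=2m$. For weights $w$ with at most $m$ nonzero entries, orthogonality shows that the mean squared error is at least
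$$\tfrac14\|w-\sigma\|_2^2\ge\frac{m}{4n^2}=\frac1{16m}.\qquad∎$$

**Proof of Theorem 5.2.** Choose $c>0$ with $2c\,(1+\log_2(1+C/(2c)))\le1$. Let $g=\lfloor2cm\rfloor$, so that $cm\le g\le m$.

The pool consists of $g$ ladders, each with $H=\lceil1/\varepsilon\rceil$ opponents. A policy has independent skills $\theta_1,\dots,\theta_g$, uniform on $\{1,\dots,H\}$. It beats opponent $i$ of ladder $j$ exactly when $i\le\theta_j$. Under the uniform target, its score is $\sum_j\theta_j/(gH)$.

Suppose that a list has $b_j$ slots from ladder $j$. Binary search determines all its results using at most
$$\sum_j\lceil\log_2(1+b_j)\rceil\le g\big(1+\log_2(1+b/g)\big)\le m$$
runs. Here we used concavity, and then the fact that the middle expression increases with $g$ and $b$.

Now take any test and fix its seed. Its transcripts partition the skill vectors into at most $2^S$ boxes. Let $n_1,\dots,n_g$ be the side lengths of the box that contains $\theta$. A variable uniform on $n_j$ consecutive integers has mean distance at least $(n_j-1)/4$ from any point. Conditioning on the other skills shows that the expected error within the box is at least $\max_j(n_j-1)/(4gH)$. Averaging over boxes and seeds gives
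$$\mathbb E\max_j n_j/H\le4g\varepsilon+1/H\le5m\varepsilon.\tag{9}$$

The box has probability $\prod_j(n_j/H)$, and the partition has entropy at most $S$ bits. By Jensen's inequality,
$$\mathbb E\max_j n_j/H\ge\mathbb E\prod_j(n_j/H)^{1/g}\ge2^{-S/g}.$$
With (9), this proves the first bound.

For the second, also fix $\theta_2,\dots,\theta_g$. Each batch cuts the current interval for $\theta_1$ into at most $S+1$ pieces, so there are at most $(S+1)^R$ final intervals. Cauchy–Schwarz gives $\mathbb E\,n_1/H\ge(S+1)^{-R}$, and (9) completes the proof. ∎

**Proof of Theorem 5.3.** Take an instance of Proposition B.5 with $v\ne0$ and optimum $m$. We may try every value of $m$, so assume that it is known. Let the policy be a uniform vector $u\in\mathbb F_2^d$, and put $s=\langle v,u\rangle$ and $\gamma=1/(16n)$. The pool has two kinds of cases.

- Case $0$ has expected result $\frac12+(-1)^s\gamma$. A run returns a Bernoulli variable with that mean.
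- Case $i\in\{1,\dots,n\}$ has result $\frac12$. A run reveals $\langle h_i,u\rangle$.

The target gives mass $\frac12$ to case $0$ and spreads the rest uniformly, so the score is $\frac12+(-1)^s\gamma/2$. The $m$ cases of an optimal solution determine $s$, and hence every result. The posterior is a mixture of at most two uniform distributions on affine subspaces, so it can be sampled in polynomial time.

Run the supposed test with $\varepsilon=\gamma/16$. It makes at most $S=m\cdot\mathrm{polylog}(n)$ runs. If $S\ge n$, any feasible solution already has size at most $S$, so assume $S<n$. By Markov's inequality, comparing the output with $\frac12$ identifies $s$ with probability at least $\frac78$.

Modify the test so that it stops, and guesses arbitrarily, just before the vectors $h_i$ of the cases it has run would span $v$. Until then, each observation from a case $i\ge1$ is either determined by earlier ones or uniform, under both values of $s$. Each run of case $0$ contributes at most $16\gamma^2$ to the relative entropy between the two transcript laws. Their relative entropy is therefore at most $16S\gamma^2\le\frac1{16}$, and their total variation distance is at most $\frac14$. So the modified test identifies $s$ with probability at most $\frac58$.

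It follows that the original test runs cases whose vectors span $v$ with probability at least $\frac14$. Simulating it and solving a linear system gives at most $S$ vectors that sum to $v$. This is a randomized polynomial-time $\mathrm{polylog}(n)$-approximation. By Proposition B.5, all of NP then has randomized quasi-polynomial-time algorithms. ∎
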